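# Sharp Variance Bounds for Max-Backup Estimators in Finite-Horizon MDP Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much variance the Bellman maximum can remove from the value estimates in a finite-horizon Markov decision process (MDP) search tree. Let $v_b$ be the variance of the largest of $b$ independent standard normal variables, so that $v_2=1-1/\pi$. Under Gaussian noise, we show that a maximum over $b$ actions retains at least the fraction $v_b$ of the smallest variance among those actions, whatever the action gaps and the subtrees below them. The proof rests on a sharp inequality for maxima of independent convex functions of Gaussian vectors. If all policies are estimated with equal precision, it follows that the recursive estimator of Yue et al. overstates the variance by a factor of at most $v_b^{-H}$ over horizon $H$. The constant $v_b$ cannot be improved. Moreover, up to a subexponential factor, every conservative estimator has the same worst case, and the best worst-case factor among all estimators is $v_b^{-H/2}$. The results extend to general rewards and sampled transitions in the large-sample limit, and the bounds can be maintained with node-local statistics.

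## I. Introduction

Monte Carlo Tree Search (MCTS) solves sequential decision problems by simulating transitions and passing value estimates up a search tree [1]. Selection rules such as OCBA-MCTS, which is based on optimal computing budget allocation, also need the variances of these estimates [2]. A Bellman backup consists of an average over successor states and a maximum over actions. Variance passes through the average by an exact formula. The maximum has no such formula, and it is applied once in every period.

Existing methods handle the maximum in two ways. The first is linearization, around a fixed or unique optimal policy [3], [4] or after smoothing [5]. The recursive estimator of Yue et al. [6] belongs to this group, since it assigns to each state the variance of its empirically best action. The second is moment matching, which treats the action values as normal and applies Clark's formulas [7], [8]. Linearization fails when actions are close relative to the noise. Moment matching starts from an assumption that the first maximum already destroys.

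Nondifferentiability is a known obstacle to inference [9]. To our knowledge, however, it has not been determined how the resulting error in the variance compounds over the horizon, or whether any estimator can prevent it from compounding.

This paper answers both questions for trees with fixed sample sizes. The answers are governed by
$$
v_b=\operatorname{Var}\bigl(\max(Z_1,\dots,Z_b)\bigr),\qquad Z_i\ \text{i.i.d. } N(0,1),
$$
which decreases slowly, with $v_b\sim\pi^2/(12\log b)$. Section II proves the inequality for maxima and uses it to enclose the true variance between two recursions. Section III shows that the constant $v_b$ is sharp at every horizon, and that no estimator improves on the enclosure at the exponential scale. Section IV transfers these results to general rewards and sampled transitions, and Section V gives a node-local implementation. Section VI contains numerical examples, and Section VII concludes.

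## II. Variance Propagation Through the Maximum

Consider a finite MDP with horizon $H$, initial state $s_0$, and action sets $\mathcal A(s)$ of size at most $b$, where $b\ge2$. A pair $e=(s,a)$ leads to successors $s'_i$ with probabilities $p_i>0$. We assume that the states form a tree, so that each state other than $s_0$ succeeds exactly one pair. Each pair receives a fixed number $N(e)\ge2$ of samples $(r^{(j)},s'_{I_j})$, independently of all other pairs. These assumptions give the independence used in the analysis of [6].

The value estimators are
$$
\hat Q(s,a)=\frac1{N(s,a)}\sum_j\bigl(r^{(j)}+\hat V(s'_{I_j})\bigr),\qquad \hat V(s)=\max_a\hat Q(s,a), \tag{1}
$$
and their variances are denoted by $\zeta^2(s,a)$ and $\zeta^2(s)$. The recursive variance estimator of [6] is
$$
\hat\zeta^2(s,a)=\hat\zeta^2_{\rm iid}(s,a)+\sum_i\hat p_i^{\,2}\hat\zeta^2(s'_i),\qquad \hat\zeta^2(s)=\hat\zeta^2(s,\hat a). \tag{2}
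$$
Here $\hat\zeta^2_{\rm iid}$ is the sample variance of the summands in (1) divided by $N(s,a)$, and $\hat p_i$ is the empirical transition frequency. The action $\hat a$ maximizes $\hat Q(s,\cdot)$, with ties broken in a fixed order. All recursions in this paper start from zero at terminal states.

We first work with the large-sample limit of this model, which we call a *Gaussian tree*. One observes independent variables $Y(e)\sim N(\theta(e),\eta^2(e))$ and computes
$$
\hat Q(s,a)=Y(s,a)+\sum_ip_i\hat V(s'_i),\qquad \hat V(s)=\max_a\hat Q(s,a). \tag{3}
$$
The probabilities and the noise levels $\eta(e)\ge0$ are known, and the mean vector $\theta$ is unknown. In (2), $\eta^2$ replaces $\hat\zeta^2_{\rm iid}$ and $p_i$ replaces $\hat p_i$. Section IV justifies this limit.

For a deterministic policy $\pi$, let $d_\pi(e)$ be the probability that it visits $e$. Unrolling the recursions gives
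$$
\hat V(s_0)=\max_\pi\sum_e d_\pi(e)Y(e),\qquad
\hat\zeta^2(s_0)=\sigma^2_{\hat\pi},\qquad
\sigma_\pi^2:=\sum_e d_\pi(e)^2\eta^2(e), \tag{4}
$$
where $\hat\pi$ is the greedy policy. Let $\sigma^2_{\min}$ and $\sigma^2_{\max}$ be the extreme values of $\sigma^2_\pi$. When $\sigma_{\min}>0$, we call $\kappa=\sigma^2_{\max}/\sigma^2_{\min}$ the *imbalance* of the tree. For example, $\kappa=1$ if the noise levels and the vectors of transition probabilities depend only on the period.

Throughout, $Z$ is standard normal with density $\varphi$ and distribution function $\Phi$, and $\bar\Phi=1-\Phi$. We write $\mathbf Z$ for a standard normal vector.

### A. Previous Work

For Lipschitz $g$, the Gaussian Poincaré inequality states that
$$
\operatorname{Var}g(\mathbf Z)\le \mathbb E|\nabla g(\mathbf Z)|^2, \tag{5}
$$
with equality only for affine $g$. For maxima the left side can be much smaller than the right, a phenomenon called superconcentration [10]. The difficulty therefore lies in lower bounds, and two general ones apply to (4).

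The first is due to Ding, Eldan, and Zhai [11] and was extended by Giessing [12]. For $\theta=0$, it bounds the variance below by a constant times $\sigma_{\min}^2/(1+\mathbb E\hat V(s_0)/\sigma_{\min})^2$. It deteriorates as the number of successors grows, even for $H=2$.

The second is Cacoullos's inequality $\operatorname{Var}g(\mathbf Z)\ge|\mathbb E\nabla g(\mathbf Z)|^2$ [13]. In (4), its right side is the variance associated with a randomized policy. Randomizing over $b$ independent actions divides the smallest variance by at most $b$, so $\zeta^2(s_0)\ge b^{-H}\sigma^2_{\min}$. The same loss of $b$ per level appears in the fluctuation bound of Lacoin and Moreno for polymers on hierarchical lattices [14]. We replace $1/b$ by the optimal constant $v_b$.

### B. Variance of a Maximum

Call a random variable *Gaussian-convex* if it is square integrable and has the law of $g(\mathbf Z)$ for a convex function $g:\mathbb R^d\to\mathbb R$. Maxima and nonnegative linear combinations of independent Gaussian-convex variables are Gaussian-convex. In particular, every estimator in (3) belongs to this class.

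Ehrhard's inequality [15] implies that $x\mapsto\Phi^{-1}(\mathbb P(g(\mathbf Z)\le x))$ is concave. Consequently, every Gaussian-convex variable has the law of $f(Z)$ for a convex nondecreasing $f:\mathbb R\to\mathbb R$ [16, Lemma 2.2]. This representation was used for lower-tail bounds in [17], [18]. We combine it with a sign-change argument in the tradition of [19] to show that normal inputs are the worst case for a maximum.

**Theorem 1 (Gaussian replacement).** *Let $X$ be Gaussian-convex with variance $\sigma^2$, and let $X'$ be square integrable and independent of $X$. There is a normal variable $W$ with variance $\sigma^2$, independent of $X'$, such that*
$$
\operatorname{Var}\max(X,X')\ge\operatorname{Var}\max(W,X').
$$

*Proof.* Write $X=f(Z)$ with $f$ convex and nondecreasing. We may assume that $f$ is not affine, so $\sigma>0$. Let $W=\mu+\sigma Z$, with $\mu$ to be chosen, and put
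$$
G(x)=\mathbb P(X'\le x),\qquad D(x)=\mathbb P(X>x)-\mathbb P(W>x).
$$
The survival functions of the two maxima differ by $GD$. Hence, for every real $y$,
$$
\begin{aligned}
\mathbb E\max(X,X')-\mathbb E\max(W,X')&=\int GD,\\
\mathbb E(\max(X,X')-y)^2-\mathbb E(\max(W,X')-y)^2&=2\int (x-y)\,GD.
\end{aligned} \tag{6}
$$
All integrals are with respect to $dx$ and converge absolutely. The same identities with $G\equiv1$ compare $X$ and $W$.

*Choice of $\mu$.* The first expression in (6) is continuous in $\mu$ and tends to $-\infty$ as $\mu\to\infty$. Take the smallest $\mu\ge\mathbb EX$ for which $\int GD\le0$. At least one of the following then holds:

- (a) $\mu=\mathbb EX$, and therefore $\int D=0$;
- (b) $\int GD=0$.

Let $c=(\mu+\mathbb EX)/2$. The variables $X$ and $W$ have equal variances, and their means are equally far from $c$. Thus $\int(x-c)D=0$, and we may define
$$
A=\int_c^\infty(x-c)D=\int_{-\infty}^c(c-x)D .
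$$
We also put
$$
B_+=\int_c^\infty(x-c)GD,\qquad B_-=\int_{-\infty}^c(c-x)GD .
$$

*Sign of $D$.* If $Z'$ is an independent copy of $Z$, then $\mathbb E(f(Z)-f(Z'))^2=\sigma^2\,\mathbb E(Z-Z')^2$. Since $f$ is not affine, it has slopes both below and above $\sigma$. Jensen's inequality gives $f(0)\le\mathbb EX\le\mu$. The set $\{z:f(z)\le\mu+\sigma z\}$ is therefore a bounded interval $[z_1,z_2]$ containing $0$. With $x_j=\mu+\sigma z_j=f(z_j)$, we have
$$
x_1\le f(0)\le c\le\mu\le x_2 .
$$
Write $x=\mu+\sigma z$. If $f(z)\le x$, then $Z\le z$ implies $X\le x$, so $D(x)\le0$. If $f(z)>x$, then $Z\ge z$ implies $X>x$, so $D(x)\ge0$. Thus $D\le0$ on $[x_1,x_2]$ and $D\ge0$ elsewhere.

It follows that $(G-G(x_2))D\ge0$ on $(c,\infty)$ and $(G-G(x_1))D\le0$ on $(-\infty,c)$. Hence
$$
B_+\ge G(x_2)A,\qquad B_-\le G(x_1)A. \tag{7}
$$
Likewise, $(x-x_2)D\ge0$ on $(c,\infty)$ and $(x_1-x)D\ge0$ on $(-\infty,c)$. For both $w\equiv1$ and $w=G$, this gives
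$$
\int_c^\infty(x-c)wD\ge(x_2-c)\int_c^\infty wD,\qquad
\int_{-\infty}^c(c-x)wD\ge(c-x_1)\int_{-\infty}^c wD. \tag{8}
$$

*Comparison.* We claim that $B_+\ge B_-$. If $A\ge0$, this follows from (7). Suppose that $A<0$. Then (8) with $w\equiv1$ shows that $x_1<c<x_2$ and that $D$ has a negative integral on each side of $c$. This excludes (a), so (b) holds. By (7), $B_-\le0$, and then (8) gives $\int_{-\infty}^cGD\le0$. By (b), $\int_c^\infty GD\ge0$, and (8) gives $B_+\ge0$. The claim follows.

Finally, take $y=\mathbb E\max(X,X')$ in (6). We obtain
$$
\operatorname{Var}\max(X,X')-\operatorname{Var}\max(W,X')\ge2(B_+-B_-)-2(y-c)\int GD .
$$
In case (b), the last term vanishes. In case (a), $y\ge\mathbb EX=c$ and $\int GD\le0$. In both cases the right side is nonnegative. ∎

**Theorem 2 (Variance of a maximum).** *If $X_1,\dots,X_b$ are independent and Gaussian-convex, then*
$$
\operatorname{Var}\Bigl(\max_iX_i\Bigr)\ge v_b\min_i\operatorname{Var}(X_i). \tag{9}
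$$
*Equality holds for identically distributed normal variables.*

*Proof.* Apply Theorem 1 to each variable in turn, with $X'$ equal to the maximum of the others. This reduces the claim to $X_i\sim N(\mu_i,\sigma_i^2)$. We may assume that $\sigma:=\min_i\sigma_i>0$. What remains is a dispersive-order comparison of a standard kind; see [20] for one in the opposite direction.

Let $\rho=\varphi/\Phi$, and define $\psi$ on $(0,\infty)$ by $\psi(-\log\Phi(z))=\rho(z)$. At $t=-\log\Phi(z)$, differentiation gives $\psi'(t)=z+\rho(z)$. The derivative of this expression in $z$ is
$$
1-z\rho(z)-\rho(z)^2=\operatorname{Var}(Z\mid Z\le z)>0 .
$$
Since $t$ decreases with $z$, the function $\psi$ is concave.

Let $F$ be the distribution function of $\max_iX_i$, and put $t_i=-\log\Phi((x-\mu_i)/\sigma_i)$. Then $\sum_it_i=-\log F(x)$, so Jensen's inequality gives
$$
\frac{F'(x)}{F(x)}=\sum_i\frac{\psi(t_i)}{\sigma_i}\le\frac b\sigma\,\psi\Bigl(\frac{-\log F(x)}b\Bigr).
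$$
For $F_0=\Phi^b$, equality holds with $\sigma=1$. Therefore $(F^{-1})'\ge\sigma(F_0^{-1})'$ on $(0,1)$. The variance of $F$ equals $\frac12\int_0^1\!\int_0^1(F^{-1}(u)-F^{-1}(u'))^2\,du\,du'$, which proves (9). ∎

Sending one mean to $-\infty$ in (9) shows that $v_b$ is nonincreasing in $b$. Some restriction on the distributions is necessary. Two independent Bernoulli$(1-\varepsilon)$ variables have variances of order $\varepsilon$, while their maximum has variance of order $\varepsilon^2$.

### C. Q-function Variance Bounds

Define a lower and an upper recursion by
$$
\begin{aligned}
L(s,a)&=\eta^2(s,a)+\sum_ip_i^2L(s'_i), & L(s)&=v_{|\mathcal A(s)|}\min_aL(s,a),\\
U(s,a)&=\eta^2(s,a)+\sum_ip_i^2U(s'_i), & U(s)&=\max_aU(s,a).
\end{aligned} \tag{10}
$$

**Theorem 3 (Variance enclosure).** *In a Gaussian tree, for every $\theta$ and at every state and state-action pair,*
$$
L\le\zeta^2\le\mathbb E\hat\zeta^2\le U. \tag{11}
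$$
*At the root, $L\ge v_b^H\sigma^2_{\min}$ and $U=\sigma^2_{\max}$. If $\sigma_{\min}>0$, then $\hat\zeta^2(s_0)\le\kappa v_b^{-H}\zeta^2(s_0)$ always holds, and $\sqrt{L(s_0)U(s_0)}$ is within a factor $(\kappa v_b^{-H})^{1/2}$ of $\zeta^2(s_0)$.*

*Proof.* Independence gives $\zeta^2(s,a)=\eta^2(s,a)+\sum_ip_i^2\zeta^2(s'_i)$. The variables $\hat Q(s,a)$, $a\in\mathcal A(s)$, are independent and Gaussian-convex. Theorem 2 and backward induction therefore give $L\le\zeta^2$.

Write $Y(e)=\theta(e)+\eta(e)Z_e$. The estimate at any node is a maximum of finitely many affine functions of $(Z_e)$, one for each policy below that node. Wherever it is differentiable, its gradient equals that of every maximizing affine function. As in (4), the squared norm of the gradient is thus $\hat\zeta^2$ almost surely, and (5) gives $\zeta^2\le\mathbb E\hat\zeta^2$.

The recursion for $U$ maximizes $\sigma_\pi^2$ by dynamic programming, so $\hat\zeta^2\le U$. Without its factors $v_{|\mathcal A(s)|}$, the recursion for $L$ would minimize $\sigma_\pi^2$. Each period contributes one such factor, which lies in $[v_b,1]$, so $L(s_0)\ge v_b^H\sigma^2_{\min}$. The remaining claims follow from $U(s_0)/L(s_0)\le\kappa v_b^{-H}$. ∎

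We record three observations.

- *Direction of the error:* the recursion (2) evaluates the integrand on the right side of the Poincaré inequality, so it is conservative on average.
- *Uniformity:* the factor $v_b^H$ does not depend on the action gaps, the transition probabilities, or the number of successors.
- *Other noise laws:* the bound $L\le\zeta^2$ only requires the $Y(e)$ to be independent and Gaussian-convex. With known transitions, it holds at every sample size for averages of exponential or lognormal rewards.

## III. Sharpness of the Bounds

We first show that $v_b$ is the correct loss per period. We then show that the data cannot be used to avoid this loss.

### A. Trees That Attain the Rate

In the *regular tree* with parameters $(b,k,H)$, every nonterminal state has $b$ actions, and every action before the last period has $k$ equally likely successors. All means are zero. The last-period actions have a common positive noise level, and all other actions are noiseless. Here $\kappa=1$, and $\hat\zeta^2(s_0)$ is deterministic.

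**Theorem 4.** *For each $b$, there are numbers $\varepsilon_k\to0$ such that, for all sufficiently large $k$ and every $H$, the regular tree satisfies*
$$
v_b^H\le\frac{\zeta^2(s_0)}{\hat\zeta^2(s_0)}\le(v_b+\varepsilon_k)^H .
$$

*Proof.* The lower bound is Theorem 3. Let $Q_h$ and $V_h$ denote the estimates with $h$ periods remaining. Then $Q_1$ is normal, $V_h$ is the maximum of $b$ independent copies of $Q_h$, and $Q_{h+1}$ is the average of $k$ independent copies of $V_h$.

We first bound the kurtosis, that is, the standardized fourth moment, uniformly in $h$. Put $K=64b/v_b^2$ and let $k\ge K$. Suppose that $Q_h$ has variance $\tau^2$ and kurtosis at most $4$, as it does for $h=1$. Then
$$
\mathbb E(V_h-\mathbb EV_h)^4\le16\,\mathbb E(V_h-\mathbb EQ_h)^4\le64b\,\tau^4 .
$$
Theorem 2 gives $\operatorname{Var}V_h\ge v_b\tau^2$, so $V_h$ has kurtosis at most $K$. Hence $Q_{h+1}$ has kurtosis at most $3+K/k\le4$, which closes the induction.

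Consider standardized sums of $k$ i.i.d. variables with kurtosis at most $K$. Let $\delta_k$ be the supremum of their quadratic Wasserstein distances from $N(0,1)$. Along any sequence of such sums with $k\to\infty$, Lyapunov's theorem gives weak convergence, and all second moments equal one. Therefore $\delta_k\to0$.

Couple each of $b$ independent standardized copies of $Q_h$ with its own standard normal variable, at $L^2$ distance at most $\delta_k$. The two maxima are then at $L^2$ distance at most $\sqrt b\,\delta_k$, so
$$
\operatorname{Var}V_h\le(\sqrt{v_b}+\sqrt b\,\delta_k)^2\operatorname{Var}Q_h .
$$
The result follows because $\operatorname{Var}Q_{h+1}=\operatorname{Var}V_h/k$ and $\hat\zeta^2(s_0)=k^{-(H-1)}\operatorname{Var}Q_1$. ∎

### B. A Lower Bound for All Estimators

The bounds $L$ and $U$ ignore the observed action gaps. One might hope that moment matching, resampling, or some other use of the data would give a much better guarantee. The next theorem rules this out. An *estimator* is any nonnegative, possibly randomized, function of the observations, and it may use full knowledge of the tree and the noise levels. We abbreviate $\zeta^2(s_0)$ by $\zeta^2$. Placing one noiseless action above $s_0$ turns this into the variance of a Q-function estimator.

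**Theorem 5 (Minimax factor).** *Fix $b\ge2$. There is a constant $C$ with the following property. For all sufficiently large $H$ and every $\kappa\in[1,e^H]$, put*
$$
\Gamma=\kappa\,v_b^{-H}\exp\bigl(-C\sqrt H\log H\bigr).
$$
*There is a Gaussian tree with horizon $H$, at most $b$ actions per state, and imbalance $\kappa$, on which every estimator $T$ satisfies:*

*i) For some $\theta$,*
$$
\mathbb P_\theta\bigl(T\ge\Gamma^{1/2}\zeta^2\ \text{ or }\ T\le\Gamma^{-1/2}\zeta^2\bigr)\ge0.49 .
$$

*ii) If $\mathbb P_\theta(T\ge\zeta^2)\ge1-\alpha$ for every $\theta$, then $\mathbb P_\theta(T\ge\Gamma\zeta^2)\ge0.99-\alpha$ for some $\theta$.*

*Proof.* The root will have two actions. The estimate for the first is almost deterministic. The second overtakes it with a probability that depends strongly on a few favorable leaves, whose presence cannot be detected.

*Construction.* Put $m=b^{H-1}$ and $\lambda=\log(\kappa v_b^{-H})$, and define $u,\ell,\beta,\gamma$ by
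$$
\bar\Phi(u)=1/m,\qquad \ell=\lceil4\lambda/u\rceil,\qquad \beta=2\sqrt{\log\ell},\qquad\gamma=u-\beta .
$$
Both $u$ and $\ell$ are of order $\sqrt H$, uniformly in $\kappa$. For large $H$ we have $u\ge4$, $u\ge2\beta$, and $\ell\ge100$.

The root actions $a_1,a_2$ are noiseless. Action $a_1$ leads to a regular tree of horizon $H-1$, scaled so that its policies have variance $1/\kappa$. By Theorem 4, we can choose its parameter $k$ so that
$$
\operatorname{Var}\hat Q(s_0,a_1)\le2v_b^{H-1}/\kappa=(2/v_b)e^{-\lambda}.
$$
Choose $\theta(s_0,a_1)$ so that $\mathbb E\hat Q(s_0,a_1)=c:=\sqrt\ell\,(u+1)$.

Action $a_2$ leads to $\ell$ equally likely states. Each is the root of a tree of horizon $H-1$ with $b$ actions per state and deterministic transitions. The $m$ last-period actions in subtree $i$ have observations $\sqrt\ell\,X_{ij}$, where $X_{ij}$ has variance one. All other observations on this branch are identically zero. Every policy starting with $a_2$ has variance one, so the imbalance is $\kappa$. Moreover,
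$$
\hat Q(s_0,a_2)-c=\frac{M-\ell}{\sqrt\ell},\qquad M:=\sum_{i=1}^\ell\Bigl(\max_jX_{ij}-u\Bigr). \tag{12}
$$

Let $\theta_0$ be the mean vector under which all $X_{ij}$ are centered. Let $\Theta_1$ consist of the $m^\ell$ vectors obtained from $\theta_0$ by giving one $X_{ij}$ in each subtree the mean $\gamma$. Write $\mathbb P_0$ for the law under $\theta_0$ and $\mathbb P_1$ for the uniform mixture over $\Theta_1$.

*The variance is small at $\theta_0$.* For $x\ge0$, we have $\bar\Phi(u+x)\le e^{-ux}\bar\Phi(u)$. A union bound gives $\mathbb P_0(\max_jX_{ij}-u>x)\le e^{-ux}$, and hence $\mathbb E_0e^{uM/2}\le2^\ell$. Since $2\le e^{u/4}$,
$$
\mathbb P_0(M>\ell+x)\le2^\ell e^{-u(\ell+x)/2}\le e^{-\lambda}e^{-ux/2}.
$$
Integration gives $\mathbb E_0(M-\ell)_+^2\le8u^{-2}e^{-\lambda}\le e^{-\lambda}$. Therefore
$$
\zeta^2\le\mathbb E_0(\hat V(s_0)-c)^2
\le\operatorname{Var}\hat Q(s_0,a_1)+\mathbb E_0(\hat Q(s_0,a_2)-c)_+^2
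\le q_0, \tag{13}
$$
where $q_0=(1+2/v_b)e^{-\lambda}$.

*The two laws are close.* We use the truncated second moment method from sparse signal detection [21]. The likelihood ratio for subtree $i$ is
$$
\Lambda=\frac1m\sum_je^{\gamma X_{ij}-\gamma^2/2}.
$$
Let $\tilde\Lambda$ retain only the terms with $X_{ij}\le u$. Then $\mathbb E_0\tilde\Lambda=\Phi(\beta)$. Using $\bar\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$, we get
$$
\operatorname{Var}_0\tilde\Lambda\le\bar\Phi(u)\,e^{\gamma^2}\,\bar\Phi(u-2\beta)
\le e^{-u^2/2+(u-\beta)^2-(u-2\beta)^2/2}=e^{-\beta^2}.
$$
It follows that
$$
\mathbb E_0|\Lambda-1|\le2\bar\Phi(\beta)+e^{-\beta^2/2}\le2\ell^{-2}.
$$
The total variation distance for one subtree is thus at most $\ell^{-2}$. The subtrees are independent under both laws, and the branch below $a_1$ has the same law under both. Hence
$$
\|\mathbb P_0-\mathbb P_1\|_{\rm TV}\le1/\ell\le0.01. \tag{14}
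$$

*The variance is large on $\Theta_1$.* By symmetry, $\hat V(s_0)$ has the same law for all $\theta\in\Theta_1$, namely its law under $\mathbb P_1$. By (13), (14), and Markov's inequality, for large $H$,
$$
\mathbb P_\theta(\hat V(s_0)\le c+1)\ge0.99-q_0\ge\tfrac12 .
$$
Now replace each maximum in (12) by the variable with mean $\gamma$. This bounds $\hat Q(s_0,a_2)-c$ below by a normal variable with mean $-(\beta+1)\sqrt\ell$ and variance one. Since a variance is half the mean squared difference of two independent copies,
$$
\zeta^2\ge\mathbb P_\theta(\hat V(s_0)\le c+1)\,\mathbb P_\theta(\hat V(s_0)\ge c+2)
\ge\tfrac12\bar\Phi\bigl((\beta+1)\sqrt\ell+2\bigr)=:q_1 .
$$
We have $\log(1/q_1)=O(\ell\log\ell)=O(\sqrt H\log H)$. Hence $q_1/q_0\ge\Gamma$ for a suitable $C$.

*Conclusion.* Put $q=\sqrt{q_0q_1}$. By (14), $\mathbb P_0(T\ge q)+\mathbb P_1(T<q)\ge0.99$. Either $\mathbb P_0(T\ge q)\ge0.49$, or $\mathbb P_\theta(T<q)\ge0.49$ for some $\theta\in\Theta_1$. This proves i). Under the hypothesis of ii), $\mathbb P_1(T\ge q_1)\ge1-\alpha$. Thus $\mathbb P_0(T\ge q_1)\ge0.99-\alpha$, which proves ii) at $\theta_0$. ∎

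Theorems 3 and 5 match up to the factor $\exp(O(\sqrt H\log H))$. To this accuracy, $\sqrt{LU}$ has the best worst-case guarantee among all estimators, and $U$ has the best one among conservative estimators. When $\kappa=1$, the recursion (2) equals $U$. Its exponential overstatement in Theorem 4 is therefore a cost that every conservative method pays on some tree.

## IV. General Rewards and Sampled Transitions

We return to the estimators (1) and (2). Fix a tree MDP with square-integrable rewards and optimal values $V$ and $Q$. At sample scale $n$, suppose that $N(e)/n\to w(e)\in(0,\infty)$. To include near ties, add $\theta(e)/\sqrt n$ to the reward of each pair $e$. The choice $\theta=0$ leaves the MDP fixed.

The *associated Gaussian tree* keeps only the actions that are optimal in the unperturbed MDP. It has means $\theta$ and noise levels
$$
\eta^2(s,a)=\operatorname{Var}\bigl(R(s,a,S')+V(S')\bigr)/w(s,a).
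$$
We mark its quantities with the subscript $G$.

**Theorem 6.** *As $n\to\infty$,*
$$
n\zeta^2(s_0)\to\zeta_G^2(s_0),\qquad n\hat\zeta^2(s_0)\xrightarrow{d}\hat\zeta_G^2(s_0).
$$
*If all $\eta(e)$ are positive, then $n(\hat\zeta^2(s_0)-\zeta^2(s_0))\xrightarrow{p}0$ if and only if the optimal action is unique at every nonterminal state reachable through optimal actions.*

*Proof.* Let $\Delta(s,a)=V(s)-Q(s,a)$ and $E_n(s)=\sqrt n(\hat V(s)-V(s))$, and put
$$
Y_n(e)=\sqrt n\Bigl[\frac1{N(e)}\sum_j\bigl(r^{(j)}+V(s'_{I_j})\bigr)-Q(e)\Bigr].
$$
Then (1) becomes
$$
E_n(s)=\max_a\Bigl\{Y_n(s,a)-\sqrt n\,\Delta(s,a)+\sum_i\hat p_iE_n(s'_i)\Bigr\}. \tag{15}
$$
By the central limit theorem, $Y_n$ converges in distribution to $Y$. Its second moments also converge, so the variables $Y_n(e)^2$ are uniformly integrable. Since $\min_a\Delta(s,a)=0$, induction in (15) gives $|E_n(s)|\le\sum_e|Y_n(e)|$, with the sum taken over the subtree of $s$. Thus $E_n(s)^2$ is uniformly integrable and $\hat V\xrightarrow{p}V$. The law of large numbers then gives $\hat p_i\xrightarrow{p}p_i$ and $n\hat\zeta^2_{\rm iid}\xrightarrow{p}\eta^2$.

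By Skorokhod's representation theorem, we may assume that $(Y_n,\hat p,n\hat\zeta^2_{\rm iid})$ converges almost surely. The terms in (15) with $\Delta>0$ tend to $-\infty$. Backward induction gives $E_n(s)\to\hat V_G(s)$ at every retained state. It also shows that, for large $n$, the selected action is a maximizer in the Gaussian tree. Uniform integrability now yields the first limit. The gradient argument in Theorem 3 shows that all greedy policies of the Gaussian tree have the same $\sigma_\pi^2$ almost surely. This yields the second limit.

If the optimal actions are unique, the Gaussian tree has one policy and $\hat\zeta_G^2=\zeta_G^2$. Conversely, consistency forces $\hat\zeta_G^2(s_0)=\zeta_G^2(s_0)$ almost surely. This is equality in (5), so the maximum in (4) is affine and all its terms have the same gradient. Since $\eta>0$, all optimal policies have the same $d_\pi$, which excludes a reachable tie. ∎

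This agrees with [6, Theorem 5], which assumes that the variance estimates of the successors are already accurate to order $o(1/N)$.

Theorem 6 also shows that more samples do not remove the obstruction in Theorem 5. On the tree constructed there, take $n$ samples per pair, with rewards $N(\theta(e)/\sqrt n,\eta^2(e))$ independent of the transitions. The reward means multiplied by $\sqrt n$ are sufficient for $\theta$ and have exactly the law of $Y$. All actions are optimal in the unperturbed MDP, so $n\zeta^2\to\zeta_G^2$ for each of the finitely many $\theta$ used in the proof. Theorem 5 therefore holds for the variance of (1) at all sufficiently large $n$, after enlarging $C$.

## V. Bounds via Node-Local Statistics

The recursions (10) add two numbers per node to the backpropagation scheme of [6]. They can be tightened by discarding clearly inferior actions. With $N(s)=\sum_aN(s,a)$, let
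$$
\hat{\mathcal A}(s)=\{a:\hat Q(s,a)\ge\hat V(s)-N(s)^{-1/4}\}.
$$
Define $\hat L$ and $\hat U$ by (10), with $\hat\zeta^2_{\rm iid}$, $\hat p_i$, and $\hat{\mathcal A}(s)$ in place of $\eta^2$, $p_i$, and $\mathcal A(s)$. An update has the same order of cost as an update of (2).

**Theorem 7.** *In the setting of Section IV, at the root,*
$$
n\hat L\xrightarrow{p}L_G,\qquad n\hat U\xrightarrow{p}U_G,\qquad L_G\le\lim_{n\to\infty}n\zeta^2\le U_G .
$$
*If the optimal actions are unique, then $\hat L=\hat\zeta^2=\hat U$ with probability tending to one.*

*Proof.* The preceding proof gives $\hat V(s)-\hat Q(s,a)=\Delta(s,a)+O_p(n^{-1/2})$. With probability tending to one, $\hat{\mathcal A}(s)$ is therefore the set of optimal actions at every state. The two limits follow by backward induction, and the inequalities follow from Theorems 3 and 6. If every $\hat{\mathcal A}(s)$ is a singleton, both recursions reduce to (2), because $v_1=1$. ∎

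## VI. Numerical Examples

The values below come from the formulas above and from tabulated moments of normal order statistics [22]. No simulation is involved.

### A. Horizon Ten

Table I compares two bounds on $\hat\zeta^2(s_0)/\zeta^2(s_0)$ for $H=10$ and $\kappa=1$.

**Table I. Largest possible overstatement of the variance.**

| $b$ | $v_b$ | Sharp factor $v_b^{-10}$ | Factor $b^{10}$ from Section II-A |
|---|---|---|---|
| 2 | 0.6817 | 46 | $1.0\times10^3$ |
| 3 | 0.5595 | 333 | $5.9\times10^4$ |
| 4 | 0.4917 | $1.2\times10^3$ | $1.0\times10^6$ |
| 10 | 0.3443 | $4.3\times10^4$ | $10^{10}$ |

**Observations:** By Theorem 4, regular trees come arbitrarily close to the third column. Even with two actions, the recursion (2) can report about 46 times the true variance.

### B. Kidney-Paired Donation

Exact ties occur in the kidney exchange model of [6]. When the waiting list is empty, no match is possible and all four actions are equivalent. In the last period, each gives reward $-1$ with probability $0.7$ and $-10$ with probability $0.3$, so the reward variance is $17.01$. With $N$ independent samples per action, Theorem 6 gives
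$$
N\hat\zeta^2\xrightarrow{p}17.01,\qquad N\zeta^2\to17.01\,v_4\approx8.36 .
$$

**Observations:** A single backup at this state overstates the variance by a factor of about two. The lower bound $\hat L$ is asymptotically exact here.

## VII. Conclusion

We determined how much variance repeated maximization can remove in an MDP search tree. The main results are (i) a sharp inequality for the variance of a maximum of independent Gaussian-convex variables; (ii) a node-local enclosure of the true variance, with the optimal constant $v_b$ per period; and (iii) a matching lower bound, up to a subexponential factor, for all variance estimators.

The analysis assumes fixed sample sizes and no sharing of states between branches. Extending it to adaptive sampling and to search graphs is left open. The bounds also concern variance alone and do not control the upward bias of the maximum. Finally, the proof of Theorem 5 uses the sensitivity of variance to rare events. It would be useful to know whether a quantile-based measure of spread can be estimated within a factor polynomial in the horizon.
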